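# Limits of Linear Control for ReLU Feedback Systems: The Role of Real Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear time-invariant (LTI) output feedback for a finite-dimensional LTI plant with uncertain, possibly delayed nonlinearities that lie between zero and a multiple of the rectified linear unit (ReLU). We call a real zero of the actuator or sensor channel *one-signed* if it has a nonnegative direction. In the first part, we prove that the infimum of the worst-case exponential growth rate over all LTI controllers is either a one-signed zero or the bound set by the uncontrollable and unobservable modes. Hence a stabilizable and detectable plant with no one-signed zero in $[0,\infty)$ can be stabilized for any given bounds on gain and delay, whatever its nonreal zeros. In the second part, we show that for such plants the $L_p$ gain from nonnegative inputs to the positive part of the output can be made arbitrarily small. For recurrent ReLU networks with stable actuator and sensor dynamics, the zero condition is necessary and sufficient for stabilizability at all weights, even by nonlinear controllers. Finally, for plants with full-rank channels whose real unstable zeros are simple and share no real part with another zero, we prove that unlimited LTI gain margin under a positive delay is equivalent to a finite-dimensional moment condition.

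## 1 Introduction

Induced norms describe both what feedback can guarantee and what it cannot. Every right half-plane zero, real or not, imposes an interpolation condition on the closed loop. These conditions limit the gain margin and the disturbance attenuation that LTI controllers can achieve [1, 2].

Feedback systems with ReLUs have recently been analyzed by using the nonnegativity of the ReLU output [3, 4, 5]. Ebihara et al. [6] studied the resulting $L_{p+}$ induced norm $\|G\|_{p+}$, in which only nonnegative inputs are admitted. They proved the sharp inequality $\|G\|_{p+}\ge 2^{(1-p)/p}\|G\|_p$, and they left open how effective nonnegativity is for nonlinear systems more broadly. Their inequality seems to give a discouraging answer for synthesis, since every classical lower bound on a closed-loop norm survives up to a factor of two.

We show that the answer changes once we also use the fact that a ReLU ignores negative inputs. We first prove that, apart from fixed modes, the best growth rate achievable by LTI control is always a real zero with a nonnegative direction (Problem 1). Without such zeros in $[0,\infty)$, a stabilizable and detectable plant has unlimited gain margin, and a one-sided version of the $L_{p+}$ norm can be made arbitrarily small (Problem 2). When such zeros are present, they make some of the nonreal zeros relevant again. Under rank and simple-zero assumptions and with a positive delay, we determine exactly when the gain margin remains unlimited (Problem 3).

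The problems are stated in Subsection 2.4 and compared with earlier work in Subsection 2.5.

## 2 Preliminaries, Motivations, and Problem Settings

### 2.1 Notation

Inequalities, suprema and the positive part $v_+=\max(v,0)$ are taken entrywise. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. We write $\mathbf 1$ for a matrix of ones, $\chi$ for an indicator function, and $\alpha(A)$ for the largest real part of an eigenvalue of $A$. For matrix functions on $[0,\infty)$, extended by zero to $t<0$, we put

$$\|g\|_{1,\lambda}=\int_0^\infty e^{-\lambda t}|g(t)|\,dt,\qquad \langle R,g\rangle=\int_0^\infty\sum_{i,j}R_{ij}(t)g_{ij}(t)\,dt .$$

The space $L_{1,\lambda}$ consists of all $g$ with $\|g\|_{1,\lambda}<\infty$, and $\hat g$ is the Laplace transform of $g$. The letter $c$ denotes positive constants that may change from line to line.

### 2.2 Preliminaries on ReLU Sectors, Growth Rates, and Zeros

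We consider the plant

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w. \tag{1}$$

Its transfer matrices $w\to z$, $u\to z$ and $w\to y$ are $G_{11}$, $G_{12}$ and $G_{21}$. Let $\alpha_0$ be the largest real part of an eigenvalue of $A$ that is uncontrollable from $u$ or unobservable from $y$, with $\alpha_0=-\infty$ if there is none. Thus $\alpha_0<0$ means that the plant is stabilizable and detectable.

Unless stated otherwise, a *controller* $K:y\mapsto u$ is finite-dimensional, LTI and strictly proper. The closed loop is $\dot x_c=A_cx_c+B_cw$, $z=C_cx_c$, with impulse response $h_K$.

Fix a matrix $M\ge0$ and a nonempty compact set of delays $\mathcal D\subset[0,\infty)$, and put $\bar\tau=\max\mathcal D$. The *ReLU sector* $(M,\mathcal D)$ is the constraint

$$0\le w(t)\le M\sup_{s\in\mathcal D}z(t-s)_+ . \tag{2}$$

The ReLU $w=z_+$ satisfies (2) with $M=I$ and $\mathcal D=\{0\}$. For suitable $(M,\mathcal D)$, so does every nonnegative Lipschitz map that vanishes for $z\le0$, even with bounded time-varying nonnegative gains and delays.

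A *trajectory* consists of a continuous $x_c$ on $[-\bar\tau,\infty)$ and a measurable $w$ that satisfy the closed-loop equations and (2) for $t\ge0$. Put $X(t)=\max_{[t-\bar\tau,t]}|x_c|$. The *growth rate* $\rho(K)$ is the infimum of all $\lambda$ for which a bound $X(t)\le ce^{\lambda t}X(0)$ holds uniformly over all trajectories. We say that $K$ *stabilizes* the sector if $\rho(K)<0$. Since $w=0$ is allowed, and by Gronwall's inequality,

$$\alpha_0\le\alpha(A_c)\le\rho(K)<\infty .$$

Suppose $\alpha(A_c)<\lambda$. Extend a trajectory by $w(t)=0$ for $t<0$ and $z(t)=e^{\lambda(t+\bar\tau)}z(-\bar\tau)$ for $t<-\bar\tau$. Then (2) holds on $\mathbb R$, and

$$z=h_K*w+f,\qquad f\ \text{continuous},\qquad |f(t)|\le ce^{\lambda t}X(0). \tag{3}$$

In this case a uniform bound $|w(t)|\le ce^{\lambda t}X(0)$ implies $\rho(K)\le\lambda$. The following standard facts are proved in Appendix A.

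**Lemma 1.** *Let $\mu\in\mathbb R$.*

*(a) If $\alpha(A_c)<\mu$ and $|M|\,\|(h_K)_+\|_{1,\mu}\max_{s\in\mathcal D}e^{-\mu s}<1$, then $\rho(K)<\mu$.*

*(b) If $\rho(K)<\mu$, there is $c_1$ with the following property. Let $w$ be bounded and zero outside $[t_0,t_1]$, let $f$ be continuous, and let $w$ and $z=h_K*w+f$ satisfy (2) on $[t_0,t_1]$. Then*

$$\sup_t e^{-\mu t}|w(t)|\le c_1\sup_{t_0-\bar\tau\le t\le t_1}e^{-\mu t}|f(t)| .$$

The system matrices of the actuator and sensor channels are

$$P_{12}(s)=\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix},\qquad P_{21}(s)=\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}.$$

**Definition 1.** A real number $\lambda$ is a *one-signed zero* if at least one of the following holds:

- $[\xi^T\ \eta^T]P_{12}(\lambda)=0$ for some $\xi$ and some nonzero $\eta\ge0$;
- $P_{21}(\lambda)[x_0^T\ w_0^T]^T=0$ for some $x_0$ and some nonzero $w_0\ge0$.

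We denote the set of one-signed zeros by $\mathcal Z$ and put $\lambda_0=\inf(\mathcal Z\cap[0,\infty))$, with $\lambda_0=+\infty$ if this set is empty.

For each $\lambda$, membership in $\mathcal Z$ is decided by two linear programs. If $A$ is Hurwitz and $\lambda\ge0$, the conditions read $\eta^TG_{12}(\lambda)=0$ and $G_{21}(\lambda)w_0=0$. We can have $\lambda_0=+\infty$ with one actuator, one sensor and any number of ReLUs.

### 2.3 Motivations: From the $L_{p+}$ Norm to the Rectified Gain

Let $A$ be Hurwitz, let all signals be scalar, and let $G_{12}(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Every stable closed loop satisfies $\hat h_K(s_0)=G_{11}(s_0)$. By [6], its $L_{2+}$ norm is at least $|G_{11}(s_0)|/\sqrt2$.

Only $z_+$ enters (2), however. For $w\ge0$ and every $p\in[1,\infty]$, Young's inequality gives

$$\|(h_K*w)_+\|_p\le\|(h_K)_+*w\|_p\le\|(h_K)_+\|_{1,0}\,\|w\|_p . \tag{4}$$

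We call $\|(h_K)_+\|_{1,0}$ the *rectified gain*. If $s_0$ is not real, a nonpositive impulse response can take any prescribed value $\hat h(s_0)$. This suggests that nonreal zeros alone are no obstacle.

### 2.4 Problem Settings

**Problem 1 (Optimal Growth Rate).** Find the values that $\rho^\star=\inf_K\rho(K)$ can take.

**Problem 2 (Vanishing Rectified Gain).** For $\alpha_0<0$, find conditions on the actuator and sensor channels under which

$$\gamma^\star=\inf\{\|(h_K)_+\|_{1,0}:\ \alpha(A_c)<0\}$$

is zero.

**Problem 3 (Unlimited Gain Margin).** For a given plant, possibly with $\lambda_0<\infty$, decide whether every ReLU sector can be stabilized.

### 2.5 Novel Aspects Over Earlier Work

(i) The works [3–6] give sufficient conditions for a fixed loop. We characterize what the whole class of LTI controllers can achieve. Stabilizing ReLU networks by inhibiting their neurons is an established idea; see Nozari and Cortés [7]. Here the inhibition must pass through general, possibly nonminimum-phase actuator and sensor dynamics.

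(ii) The closest result on the linear side is due to Darbha [8]. He showed that, for scalar plants, real zeros in $[0,\infty)$ are the only obstacle to a nonnegative closed-loop impulse response. Einsiedler, Mouat and Tuncel [9] proved a related positivity criterion for polynomial modules. Theorem 2 is a multivariable model-matching counterpart of these results. Its proof uses the duality method of $L_1$ control [10] and a variant of the Pringsheim–Landau argument [11].

(iii) Theorem 1 goes beyond impulse response shaping. It yields stability even when the small-gain test on the rectified gain fails for every controller (Example 1).

(iv) Theorems 4 and 5 give necessary conditions for stability in the ReLU sector. They use random gains, as in mean-square stability theory [12]. The new step is to restrict the expectation to a silent interval, which isolates the tail of the impulse response.

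## 3 Main Results for the Optimal Growth Rate Problem

**Theorem 1.** *For every plant (1) and every ReLU sector,*

$$\rho^\star=\alpha_0\qquad\text{or}\qquad\rho^\star\in\mathcal Z .$$

*In particular, let $\alpha_0<0$. Then a stabilizing controller exists if and only if some controller satisfies $\rho(K)<\lambda_0$. If $\lambda_0=+\infty$, every ReLU sector can be stabilized.*

The set $\mathcal Z$ does not depend on the sector. It is finite if $P_{12}$ has full row rank and $P_{21}$ has full column rank at some $s$. In that case $\rho^\star$ takes only finitely many values as the gains and delays vary.

### 3.1 Duality and Decay of the Dual Variables

Fix $\lambda>\alpha_0$. Choose $F$ and $J$ with $\alpha(A+B_2F)<\lambda$ and $\alpha(A+JC_2)<\lambda$. Let $\mathcal Q_\nu$ be the set of impulse responses of strictly proper real rational matrices with poles in $\operatorname{Re}s<\nu$. The Youla parametrization [13, Ch. 12], applied to $A-\nu I$, states that for every $\nu\ge\lambda$

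$$\{h_K:\ \alpha(A_c)<\nu\}=\{T_1+T_2*Q*T_3:\ Q\in\mathcal Q_\nu\}. \tag{5}$$

Here $T_1\in\mathcal Q_\lambda$ is the closed loop under the observer-based controller, and

$$\begin{aligned}\hat T_2(s)&=(C_1+D_{12}F)(sI-A-B_2F)^{-1}B_2+D_{12},\\ \hat T_3(s)&=C_2(sI-A-JC_2)^{-1}(B_1+JD_{21})+D_{21}.\end{aligned}$$

Let $\nu\ge\lambda$. Eliminating $\xi$ and $x_0$ turns the conditions of Definition 1 into $\eta^T\hat T_2(\nu)=0$ and $\hat T_3(\nu)w_0=0$. Gordan's theorem says that the range of a matrix contains a strictly positive vector if and only if its left kernel contains no nonzero nonnegative vector. Therefore

$$\nu\notin\mathcal Z\iff \hat T_2(\nu)p>0\ \text{ and }\ q^T\hat T_3(\nu)>0\ \text{ for some vectors }p,q. \tag{6}$$

Since $\lambda>\alpha_0$ was arbitrary, $(\alpha_0,\infty)\setminus\mathcal Z$ is open.

Let $\mathcal R_\lambda$ be the cone of measurable matrix functions $R\ge0$ such that $e^{\lambda t}R(t)$ is bounded and

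$$\langle R,T_2*Q*T_3\rangle=0\qquad\text{for all }Q\in L_{1,\lambda}. \tag{7}$$

Delaying $Q$ shows that $\mathcal R_\lambda$ is invariant under $R\mapsto R(\cdot+s)$ for $s\ge0$.

**Lemma 2.** *For every $g\in L_{1,\lambda}$,*

$$\inf_{\alpha(A_c)<\lambda}\|(h_K-g)_+\|_{1,\lambda}=\max\{\langle R,T_1-g\rangle:\ R\in\mathcal R_\lambda,\ R(t)\le e^{-\lambda t}\mathbf 1\}.$$

*Proof of Lemma 2.* The set $\mathcal Q_\lambda$ is dense in $L_{1,\lambda}$. By (5), the left side is therefore the distance in $L_{1,\lambda}$ from $T_1-g$ to the convex cone

$$\{T_2*Q*T_3+b:\ Q,b\in L_{1,\lambda},\ b\le0\}.$$

By the Hahn–Banach theorem, this distance is the maximum of $\langle R,T_1-g\rangle$ over functionals $R$ of norm at most one that are nonpositive on the cone. These are exactly the functions on the right side. ∎

**Lemma 3.** *Let $\mu\ge\lambda$ and $[\lambda,\mu]\cap\mathcal Z=\emptyset$. There are $\delta,s_0,c>0$ such that*

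$$\int_0^\infty e^{(\mu+\delta)t}|R(t)|\,dt\le c\int_0^{s_0}|R(t)|\,dt\qquad\text{for all }R\in\mathcal R_\lambda .$$

*Proof of Lemma 3.* Fix $\nu\in[\lambda,\mu]$ and take $p,q$ from (6). For a suitable multiple $Q$ of $e^{(\lambda-1)t}pq^T$, the function $g=T_2*Q*T_3\in\mathcal Q_\lambda$ satisfies $\hat g(\nu)\ge3\cdot\mathbf 1$. Choose $\delta,s_0>0$ such that

$$\int_0^\infty|g(s)|e^{-\nu s}(e^{\delta s}-1)\,ds\le1,\qquad\int_{s_0}^\infty|g(s)|e^{-\nu s}\,ds\le1 .$$

For $N\ge s_0$, put $\psi(t)=e^{\nu t+\delta\min(t,\,2N-t)}$ on $t\ge0$. For $0\le s\le t$ we have

$$|\psi(t-s)/\psi(t)-e^{-\nu s}|\le e^{-\nu s}(e^{\delta s}-1).$$

Hence $g*\psi\ge\psi\mathbf 1$ on $[s_0,\infty)$. Also $|g|*\psi\le c\psi$ on $[0,\infty)$, with $c$ independent of $N$.

Let $R\in\mathcal R_\lambda$ satisfy $\int e^{(\nu-\delta)t}|R|<\infty$, so that $\int\psi|R|<\infty$. Apply (7) to $Q*(\psi\chi_{[0,N']})$ and let $N'\to\infty$. Dominated convergence gives $\langle R,g*\psi\rangle=0$. Since $R\ge0$, it follows that $\int_{s_0}^\infty\psi|R|\le c\int_0^{s_0}\psi|R|$. Letting $N\to\infty$ proves

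$$\int_0^\infty e^{(\nu-\delta)t}|R|<\infty\quad\Longrightarrow\quad\int_0^\infty e^{(\nu+\delta)t}|R|\le c\int_0^{s_0}|R| . \tag{8}$$

Now let $\nu^*$ be the supremum of all $\nu$ such that $\int e^{\nu t}|R|<\infty$ for every $R\in\mathcal R_\lambda$. Clearly $\nu^*\ge\lambda$. If $\nu^*\le\mu$, then (8) at $\nu=\nu^*$ contradicts the definition of $\nu^*$. Thus $\nu^*>\mu$, and (8) at $\nu=\mu$ is the assertion. ∎

### 3.2 Proof of the Main Theorem

The idea is to add a large, long-delayed inhibition to a given closed loop. A known growth rate bounds the present excitation in terms of past activity, so the inhibition can outweigh it. Lemma 3 shows that some controller realizes this inhibition.

*Proof of Theorem 1.* Suppose $\rho^\star>\alpha_0$ and $\rho^\star\notin\mathcal Z$. Choose $\alpha_0<\lambda<\rho^\star<\mu$ with $[\lambda,\mu]\cap\mathcal Z=\emptyset$, and choose $K_0$ with $\rho(K_0)<\mu$. We construct $K$ with $\rho(K)\le\lambda$, which is a contradiction.

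Put $h_0=h_{K_0}\in\mathcal Q_\mu$. Take $c_1$ from Lemma 1(b) for $K_0$, and take $\delta,s_0$ from Lemma 3. Let $a=\varepsilon\mathbf 1\chi_{[0,s_0]}$, where $\varepsilon>0$ is so small that $c_1\|a\|_{1,\mu}\le1/2$. For $L\ge\max(s_0,\bar\tau)$, put

$$g=(h_0+a)\chi_{[0,L]} .$$

Then $|g(t)|\le ce^{\mu t}$ and $\|g\|_{1,\mu}\le c$, uniformly in $L$.

*Step 1: past activity bounds the present excitation.* Let $w$ be locally bounded and zero for $t<0$, and let $v$ be continuous. Suppose that $w$ and $\tilde z=g*w+v$ satisfy (2) on $\mathbb R$. We claim that

$$|(g*w)(t)|\le c_2\int_L^{3L}e^{\mu r}|w(t-r)|\,dr+c_2\sup_{0\le r\le2L}e^{\mu r}|v(t-r)|, \tag{9}$$

where $c_2$ does not depend on $L$, $t$, $w$ or $v$.

Fix $t$. Put $w'=w\chi_{[t-L,t]}$, $w''=w\chi_{(-\infty,t-L)}$ and $S=\sup_se^{-\mu s}|w'(s)|$. On $[t-2L,t]$ we have

$$\tilde z=h_0*w'+(a*w'+g*w''+v),$$

and for $s$ in this interval

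$$e^{-\mu s}|(a*w')(s)|\le\|a\|_{1,\mu}S,\qquad e^{-\mu s}|(g*w'')(s)|\le c\int_{t-3L}^{t-L}e^{-\mu r}|w(r)|\,dr .$$

Lemma 1(b) on $[t-L,t]$ gives

$$S\le\tfrac12S+c\int_{t-3L}^{t-L}e^{-\mu r}|w(r)|\,dr+c_1\sup_{t-2L\le s\le t}e^{-\mu s}|v(s)| .$$

Since $|(g*w)(t)|=|(g*w')(t)|\le e^{\mu t}\|g\|_{1,\mu}S$, this proves (9).

*Step 2: the inhibition is achievable.* Put $m(t)=c_2e^{\mu t}\mathbf 1\chi_{[L,3L]}(t)$, and let $R\in\mathcal R_\lambda$. By (5), $h_0=T_1+T_2*Q_0*T_3$ with $Q_0\in\mathcal Q_\mu$. The functions $T_2*(Q_0\chi_{[0,N]})*T_3$ are bounded by $ce^{\mu t}$ uniformly in $N$, and $\int e^{\mu t}|R|<\infty$ by Lemma 3. Thus (7) and dominated convergence give $\langle R,T_1\rangle=\langle R,h_0\rangle$. Using Lemma 3 again,

$$\langle R,T_1-g+m\rangle\le-\varepsilon\int_0^{s_0}|R|+c\int_L^\infty e^{\mu t}|R|\le(-\varepsilon+ce^{-\delta L})\int_0^{s_0}|R| .$$

Here $c$ is independent of $L$ and $R$. Fix $L$ so large that $ce^{-\delta L}\le\varepsilon$. By Lemma 2, for every $\varepsilon'>0$ there is a controller $K$ with

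$$\alpha(A_c)<\lambda,\qquad h_K\le g-m+b,\qquad\|b\|_{1,\lambda}\le\varepsilon', \tag{10}$$

where $b=(h_K-g+m)_+$.

*Step 3: the new growth rate.* Write a trajectory of this closed loop as in (3), and put $v=b*w+f$. Since $w\ge0$, (10) gives

$$z\le g*w-m*w+v\le g*w+v .$$

Increasing $z$ preserves (2), so (9) applies. Each entry of $(m*w)(t)$ equals the integral term in (9). Consequently $|z(t)_+|\le c\sup_{[t-2L,t]}|v|$, and (2) yields $|w(t)|\le c\sup_{[t-3L,t]}|v|$. With $S(t)=\sup_{s\le t}e^{-\lambda s}|w(s)|$, we obtain

$$S(t)\le c_3\Big(\varepsilon'S(t)+\sup_se^{-\lambda s}|f(s)|\Big).$$

The constant $c_3$ depends on $L$ but not on $\varepsilon'$ or $K$. Choose $\varepsilon'\le1/(2c_3)$. Then $|w(t)|\le ce^{\lambda t}X(0)$, and so $\rho(K)\le\lambda$. This proves the first assertion.

If $\alpha_0<0$, the first assertion excludes $\rho^\star\in[0,\lambda_0)$. The remaining assertions follow, because $\rho(K)<\infty$ for every $K$. ∎

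### 3.3 Exact Gain Margin and One-Sided Actuators

For a single excitatory loop, Theorem 1 gives the gain margin in closed form. All zeros other than $\lambda_0$ drop out.

**Corollary 1.** *Let $w$ and $z$ be scalar, let $A$ be Hurwitz, and let $G_{11}$ have a nonnegative impulse response. Suppose $\lambda_0<\infty$. The sector $(k,\mathcal D)$ can be stabilized if and only if*

$$k\,G_{11}(\lambda_0)<e^{\lambda_0\min\mathcal D}.$$

*Proof of Corollary 1.* If the inequality holds, Lemma 1(a) shows that $K=0$ has $\rho(K)<\lambda_0$, and Theorem 1 applies.

Suppose it fails, and let $A_c$ be Hurwitz. By (5) with $F=0$ and $J=0$, we have $\hat h_K(\lambda_0)=G_{11}(\lambda_0)$. Then $w=e^{\lambda_0t}$ and $x_c=(\lambda_0I-A_c)^{-1}B_ce^{\lambda_0t}$ form a trajectory that does not decay. ∎

The theorem also applies to control through a one-sided actuator. Controllability in that setting is due to Brammer [14], and clipped state feedback was studied by Heemels and Stoorvogel [15]. The controller below measures neither the state nor the clipped input.

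**Corollary 2.** *Let $(A,B,C)$ be a stabilizable and detectable single-input single-output system. Suppose that $A$ has no eigenvalue in $[0,\infty)$ and that $C(sI-A)^{-1}B$ has no zero in $[0,\alpha(A)]$. Then some controller globally exponentially stabilizes $\dot x=Ax+Bu_+$, $y=Cx$.*

*Proof of Corollary 2.* Write $u_+=u+w$ with $w=z_+$ and $z=-u$. This is a plant (1) with $B_1=B_2=B$. Each of its one-signed zeros is a real eigenvalue of $A$ or a real zero of $C(sI-A)^{-1}B$. Thus $K=0$ has $\rho(K)=\alpha(A)<\lambda_0$ for the sector $(1,\{0\})$. ∎

## 4 Main Results for the Vanishing Rectified Gain Problem

### 4.1 Plants Without Unstable One-Signed Zeros

**Theorem 2.** *If $\alpha_0<0$ and $\lambda_0=+\infty$, then $\gamma^\star=0$. Hence, for every $\varepsilon>0$, there is a controller with $A_c$ Hurwitz such that $\|(h_K*w)_+\|_p\le\varepsilon\|w\|_p$ for all $w\ge0$ and all $p\in[1,\infty]$.*

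*Proof of Theorem 2.* Take $\lambda=0$ in Subsection 3.1. By Lemma 2 and (4), it suffices to prove $\mathcal R_0=\{0\}$.

Gordan's theorem holds over every ordered field. Apply it over the real rational functions, ordered by their sign as $s\to+\infty$. A nonzero nonnegative $\eta(s)$ with $\eta^T\hat T_2=0$ would put every large real number in $\mathcal Z$, and the same holds for $\hat T_3$. Hence there are rational vectors $p(s),q(s)$ such that $\hat T_2p$ and $q^T\hat T_3$ are strictly positive for large $s$.

Multiply $pq^T$ by a monic common denominator and divide it by a high power of $s+1$. This gives $Q\in\mathcal Q_0$ and an integer $N$ such that $g=T_2*Q*T_3$ satisfies $\hat g(\nu)\ge\nu^{-N}\mathbf 1$ for all large $\nu$.

Let $R\in\mathcal R_0$. By Lemma 3, $\int e^{\nu t}|R|<\infty$ for every $\nu$. As in the proof of that lemma, $\langle R,g*\psi\rangle=0$ for $\psi(t)=e^{\nu t}$, $t\ge0$. For large $\nu$,

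$$(g*\psi)(t)=e^{\nu t}\hat g(\nu)-\int_t^\infty g(s)e^{-\nu(s-t)}\,ds\ge\big(\nu^{-N}e^{\nu t}-\|g\|_{1,0}\big)\mathbf 1 .$$

Thus $\int e^{\nu t}|R|\le\nu^N\|g\|_{1,0}\int|R|$. The left side grows exponentially in $\nu$ unless $R=0$ almost everywhere. ∎

### 4.2 Application to Recurrent Neural Networks

Let $G_a$ and $G_s$ be proper finite-dimensional LTI systems with Hurwitz state matrices, representing the actuators and sensors. Consider

$$\dot z=-z+Ww+G_au,\qquad w=z_+,\qquad y=G_sw . \tag{11}$$

**Theorem 3.** *The following are equivalent.*

*(i) For every $\lambda\ge0$, neither $\eta^TG_a(\lambda)=0$ nor $G_s(\lambda)w_0=0$ has a nonzero nonnegative solution.*

*(ii) For every $k>0$, a single LTI controller globally exponentially stabilizes (11) for all $W\le k\mathbf 1$.*

*(iii) For every $W$, some causal controller that maps $y=0$ to $u=0$ makes every solution of (11) tend to zero. This controller may be nonlinear and time-varying.*

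*Proof of Theorem 3.* Assume (i). The linear part of (11) with $W=k\mathbf 1$ has $\alpha_0<0$ and $\lambda_0=+\infty$. By Theorem 1, some controller stabilizes its sector $(I,\{0\})$.

Apply this controller to (11) with $W\le k\mathbf 1$. Along a solution, define $\tilde z$ by $\dot{\tilde z}=-\tilde z+k\mathbf 1w+G_au$ and $\tilde z(0)=z(0)$. Then $\tilde z\ge z$, so $0\le w\le\tilde z_+$. Replacing $z$ by $\tilde z$ therefore gives a trajectory of the stabilized loop. It follows that $w$ and the controller, actuator and sensor states decay exponentially, and then so does $z$. This proves (ii), which clearly implies (iii).

Now suppose that (i) fails at $\lambda$, and take $W=(1+\lambda)I$. If $G_s(\lambda)w_0=0$, then $z=e^{\lambda t}w_0$ with $u=0$ gives $y=0$ for a suitable initial sensor state. This solution does not decay.

If $\eta^TG_a(\lambda)=0$, let $(A_a,B_a,C_a,D_a)$ be the realization of $G_a$, with state $x_a$. Put $V=\eta^Tz+\eta^TC_a(\lambda I-A_a)^{-1}x_a$. For every input $u$,

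$$\dot V=\lambda V+(1+\lambda)\eta^T(z_+-z)\ge\lambda V . \tag{12}$$

No solution with $V(0)>0$ tends to zero. In both cases (iii) fails. ∎

## 5 Main Results for the Unlimited Gain Margin Problem

### 5.1 A Necessary Condition from Random Gains

For $\sigma>0$, define the moving average $h_\sigma(t)=\sigma^{-1}\int_0^\sigma h(t-x)\,dx$.

**Theorem 4.** *Suppose that $K$ stabilizes the sector $(M,\mathcal D)$, that $M_{ji}=k>0$, and that $\mathcal D$ contains some $\tau>0$. Let $h$ be the $(i,j)$ entry of $h_K$. For all $\lambda\ge0$, $\ell\ge0$ and $0<\sigma\le\tau$,*

$$\int_\ell^\infty e^{-\lambda t}h_\sigma(t)\,dt\le\frac{e^{1+\lambda\tau}}{k}\Big(1+\frac\ell\sigma\Big). \tag{13}$$

*Proof of Theorem 4.* Take a Poisson process on $\mathbb R$ with rate $\nu=1/(\ell+\sigma)$. Let $\pi(t)$ be its first point after $t-\sigma$, and put

$$\theta(t)=\begin{cases}e^{-(\lambda+\nu)(t-\pi(t))},&\pi(t)\le t,\\0,&\pi(t)>t.\end{cases}$$

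Then $0\le\theta\le1$, and $\theta(t)$ depends only on the points in $(t-\sigma,t]$.

Fix a nonzero continuous $f\ge0$ with compact support in $(0,\infty)$. The scalar equations

$$z=h*w+f,\qquad w(t)=k\theta(t)z(t-\tau)_+,$$

with $z=w=0$ for $t\le0$, can be solved in steps of length $\tau$. The value $z(t)$ depends only on the points up to $t$. Use $w$ as the $j$th input of the closed loop and set the other inputs to zero. Then (2) holds. By Lemma 1(b), $w$ and $z$ decay exponentially, with deterministic constants.

Put $m(t)=\mathbb E[z(t)_+]$. Let $\mathcal E_t$ be the event that $(t-\ell,t]$ contains no point. We claim that, for $r\ge0$,

$$\mathbb E[w(t-r)\chi_{\mathcal E_t}]=k\beta(r)\,m(t-r-\tau),\qquad\beta(r)=\frac\nu e\int_0^\sigma e^{-\lambda x}\chi_{\{r+x\ge\ell\}}\,dx . \tag{14}$$

If $r+\sigma\le\ell$, then $\theta(t-r)=0$ on $\mathcal E_t$, and both sides vanish. Otherwise $\theta(t-r)\chi_{\mathcal E_t}$ depends only on the points after $t-r-\sigma$. Since $\sigma\le\tau$, it is independent of $z(t-r-\tau)$.

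The variable $x=t-r-\pi(t-r)$ has density $\nu e^{-\nu(\sigma-x)}$ on $[0,\sigma]$. Given such an $x$, the event $\mathcal E_t$ has probability $e^{-\nu\ell}$ if $r+x\ge\ell$, and probability zero otherwise. Hence

$$\mathbb E[\theta(t-r)\chi_{\mathcal E_t}]=\int_0^\sigma e^{-(\lambda+\nu)x}\,\nu e^{-\nu(\sigma-x)}\,e^{-\nu\ell}\chi_{\{r+x\ge\ell\}}\,dx=\beta(r),$$

which proves (14).

Since $z_+\ge z\chi_{\mathcal E_t}$, we obtain the linear inequality

$$m(t)\ge e^{-\nu\ell}f(t)+k\int_0^\infty h(r)\beta(r)\,m(t-r-\tau)\,dr .$$

Take Laplace transforms at $\lambda$. Because $0\le\hat m(\lambda)<\infty$ and $\hat f(\lambda)>0$, we get

$$1>ke^{-\lambda\tau}\int_0^\infty e^{-\lambda r}h(r)\beta(r)\,dr=ke^{-\lambda\tau}\,\frac{\nu\sigma}{e}\int_\ell^\infty e^{-\lambda t}h_\sigma(t)\,dt .$$

This gives (13). ∎

### 5.2 A Necessary and Sufficient Condition

**Assumption 1.** We have $\alpha_0<0$. The matrix $P_{12}(s)$ has full row rank and $P_{21}(s)$ has full column rank for some $s$. Let $d_{12}$ and $d_{21}$ be the last invariant factors in their Smith forms, and put $d=d_{12}d_{21}$. Every root of $d$ in $[0,\infty)$ is simple, and no other root has the same real part.

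The roots of $d$ are the invariant zeros of the two channels. For scalar $w$ and $z$, the rank conditions say only that $G_{12}\ne0$ and $G_{21}\ne0$.

**Theorem 5.** *Let Assumption 1 hold and let $\tau>0$. The cone $\mathcal R_0$ is finite-dimensional, and the entries of its elements solve $d(-\tfrac{d}{dt})r=0$. The following are equivalent.*

*(i) For every $k>0$, some controller stabilizes the sector $(k\mathbf 1,\{\tau\})$.*

*(ii) Every ReLU sector can be stabilized.*

*(iii) $\gamma^\star=0$.*

*(iv) $\langle R,T_1\rangle\le0$ for all $R\in\mathcal R_0$.*

*Proof of Theorem 5.* We first describe $\mathcal R_0$. By the Smith form, there are polynomial matrices $Y_1,Y_2$ with

$$(A-sI)Y_1+B_2Y_2=0,\qquad C_1Y_1+D_{12}Y_2=d_{12}I .$$

Then $U=Y_2-FY_1$ satisfies $\hat T_2U=d_{12}I$. Dually, $U'\hat T_3=d_{21}I$ for a polynomial matrix $U'$. For a constant matrix $\Gamma$ and large $N$, the choice $\hat Q=U\Gamma U'/(s+1)^N$ gives $\hat T_2\hat Q\hat T_3=\Gamma\,d(s)/(s+1)^N$.

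Let $r$ be an entry of $R\in\mathcal R_0$, and put

$$\tilde r(t)=\int_0^\infty r(t+s)\frac{s^{N-1}e^{-s}}{(N-1)!}\,ds .$$

Applying (7) to the delays of this $Q$ gives $d(-\tfrac{d}{dt})\tilde r=0$. Since $r=(1-\tfrac{d}{dt})^N\tilde r$ almost everywhere, $r$ solves the same equation.

Lemma 2 gives (iv)⇒(iii), Lemma 1(a) gives (iii)⇒(ii), and (ii)⇒(i) is immediate. It remains to prove that (i) fails if $\langle R,T_1\rangle>0$ for some $R\in\mathcal R_0$.

Add to $R$ a small positive multiple of $\int_0^\infty e^{-s}R(\cdot+s)\,ds\in\mathcal R_0$. This preserves $\langle R,T_1\rangle>0$. By analyticity, each nonzero entry $r$ is now strictly positive on $[0,\infty)$.

Such an entry is a combination of functions $t^je^{-\zeta t}$ with $d(\zeta)=0$. Let $\lambda$ be the smallest real part of the $\zeta$ that occur. Then $\lambda\ge0$, since $r$ is bounded. The Laplace transform of a nonnegative function is singular at its real abscissa of convergence [11, Ch. II, Thm. 5b], so $\zeta=\lambda$ occurs. By Assumption 1, the function $\phi=e^{\lambda t}r$ tends to a positive limit, and $|\phi'(t)|\le ce^{-2\delta t}$ for some $\delta>0$.

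Take $0<\varepsilon<\inf\phi$ and put $\psi=\phi-\varepsilon e^{-\delta t}>0$. Choose $t_0$ with $\psi'\ge0$ on $[t_0,\infty)$, and $b>0$ with $\psi'+b\psi\ge0$ on $[0,t_0]$. Define

$$\Psi_1=\varepsilon,\qquad\Psi_2(t)=e^{b\min(t,t_0)}\psi(\min(t,t_0)),\qquad\Psi_3=\psi-e^{-bt}\Psi_2 .$$

Each $\Psi_n$ is nonnegative and nondecreasing, and its derivative decays exponentially. With $(\lambda_1,\lambda_2,\lambda_3)=(\lambda+\delta,\lambda+b,\lambda)$, we have

$$r(t)=\sum_{n=1}^3e^{-\lambda_nt}\Big(\Psi_n(0)+\int_0^t\Psi_n'(\ell)\,d\ell\Big). \tag{15}$$

Since $(T_1)_\sigma\to T_1$ in $L_{1,0}$ as $\sigma\to0$, we can fix $\sigma\in(0,\tau]$ with $\kappa:=\langle R,(T_1)_\sigma\rangle>0$.

Let $K$ stabilize $(k\mathbf 1,\{\tau\})$. Averaging commutes with convolution, so (5) and (7) give $\langle R,(h_K)_\sigma\rangle=\kappa$. On the other hand, let $h$ be the entry of $h_K$ that corresponds to $r$. By (15), Fubini's theorem and Theorem 4,

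$$\int_0^\infty r\,h_\sigma\le\frac1k\sum_{n=1}^3e^{1+\lambda_n\tau}\Big(\Psi_n(0)+\int_0^\infty\Big(1+\frac\ell\sigma\Big)\Psi_n'(\ell)\,d\ell\Big).$$

Summing over the entries gives $\kappa\le c/k$, with $c$ independent of $K$ and $k$. Thus no controller exists for $k>c/\kappa$. ∎

### 5.3 Examples

**Example 1 (Exact growth rates).** Consider the scalar plant

$$\dot z=-z+w+G_au,\qquad y=w,\qquad G_a(s)=\frac{(s-1)(s-2)}{(s+1)^2},$$

with $0\le w\le kz_+$. Here $\alpha_0=-1$, so Theorem 1 gives $\rho^\star\in\{-1,1,2\}$. The controller $K=0$ has $\rho(K)\le k-1$. For $\lambda\in\{1,2\}$ and $k\ge1+\lambda$, the choice $w=(1+\lambda)z_+$ and (12) give $\rho^\star\ge\lambda$. Therefore

$$\rho^\star=-1\quad(0<k<2),\qquad\rho^\star=1\quad(2\le k<3),\qquad\rho^\star=2\quad(k\ge3).$$

The gain margin is exactly $2$. The small-gain test does not reach it. Indeed, Lemma 2 with $R=4(e^{-t}-e^{-2t})$ gives $\gamma^\star\ge2/3$, so $k\|(h_K)_+\|_{1,0}<1$ forces $k<3/2$.

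The margin also exceeds that of the linear sector. If $K$ stabilizes $w=\theta z$ for all constants $\theta\in[0,k]$, then $\sqrt{1-k\hat h_K}$ has positive real part in the right half-plane. Harnack's inequality at $s=1,2$ gives $1-k/3\le4(1-k/2)$, that is, $k\le9/5$.

**Example 2 (One actuator and one sensor).** In (11), let $G_a$ be a column and $G_s$ a row, with every entry equal to $(s^2-2s+2)/(s+1)^2$. Both channels have the unstable zeros $1\pm j$, but condition (i) of Theorem 3 holds. For any number of neurons and any bound on the weights, one scalar LTI controller stabilizes all these networks. If $w=z_+$ is replaced by $w=z$, then with $W=2I$ and at least two neurons no input can stabilize the network.

**Example 3 (A real zero makes nonreal zeros relevant).** Let all signals be scalar and let $A$ be Hurwitz. Suppose that the zeros of $G_{12}G_{21}$ in the closed right half-plane are $\lambda_0$ and a nonreal pair $\zeta,\bar\zeta$, all simple. We can take $\hat T_1=G_{11}$, and $\mathcal R_0$ consists of the nonnegative functions $c_0e^{-\lambda_0t}+\operatorname{Re}(c_1e^{-\zeta t})$.

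If $\operatorname{Re}\zeta<\lambda_0$, nonnegativity forces $c_1=0$. Condition (iv) of Theorem 5 is then $G_{11}(\lambda_0)\le0$. If $\operatorname{Re}\zeta>\lambda_0$, separation of convex sets turns it into

$$G_{11}(\lambda_0)\le0,\qquad G_{11}(\zeta)\in G_{11}(\lambda_0)\cdot\overline{\operatorname{conv}}\{e^{-(\zeta-\lambda_0)t}:t\ge0\}.$$

The convex hull of a logarithmic spiral thus takes the place of the disc in Pick's criterion.

For instance, let $\lambda_0=0$, $\zeta=1+j$ and $G_{11}=(s-1)/(s+1)^2$. The function $R=0.1+e^{-t}\cos t$ is nonnegative, and $\langle R,T_1\rangle=-0.1+0.16>0$. The gain margin is therefore finite for every $\tau>0$, although $G_{11}(\lambda_0)<0$. It would be unlimited if either the real zero or the nonreal pair were absent.

## 6 Conclusion

We proved that the optimal growth rate of a ReLU sector under LTI output feedback is a one-signed real zero or the fixed-mode bound (Theorem 1). For stabilizable and detectable plants without such zeros in $[0,\infty)$, the rectified gain can be made arbitrarily small (Theorem 2). The same zero condition characterizes stabilizability of the networks (11) at all weights (Theorem 3). Under Assumption 1 and with a positive delay, unlimited gain margin is equivalent to a moment condition (Theorems 4 and 5). For such plants, using nonnegativity together with rectification can turn a finite gain margin into an unlimited one.

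Several questions remain open. The proofs give no bound on the controller order or on the transients, and both may be large. Theorem 1 does not say in general which zero equals $\rho^\star$. The necessity in Theorem 5 uses time-varying gains and a positive delay, so it does not cover a fixed, delay-free ReLU.

## Appendix A: Proof of Lemma 1

(a) The hypotheses remain true for some $\lambda<\mu$. Write a trajectory as in (3), and put $S(t)=\sup_{s\le t}e^{-\lambda s}|w(s)|$. Since $z_+\le(h_K)_+*w+f_+$, (2) gives

$$S(t)\le|M|\max_{s\in\mathcal D}e^{-\lambda s}\,\big(\|(h_K)_+\|_{1,\lambda}S(t)+cX(0)\big).$$

Hence $S(t)\le cX(0)$, and $\rho(K)\le\lambda<\mu$.

(b) By time invariance, let $t_0=0$. Let $x_c$ be the response to $w$ from the zero history, so that $z=C_cx_c+f$. By (2),

$$w(t)=\Theta(t)M\sup_{s\in\mathcal D}\big(C_cx_c(t-s)+f(t-s)\big)_+$$

for a measurable diagonal $\Theta(t)$ with entries in $[0,1]$. With this $\Theta$ fixed, the closed loop is a functional differential equation that is Lipschitz in the histories of $x_c$ and $f$, uniformly in $\Theta$. Its solutions for $f=0$ are trajectories.

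Since $\rho(K)<\mu$, there is $T>0$ such that every trajectory satisfies $X(t+T)\le\frac12e^{\mu T}X(t)$. Compare $x_c$ with the solution for $f=0$ that has the same history at time $t$. For $0\le s\le T$ and $t+s\le t_1$, Gronwall's inequality gives

$$X(t+s)\le cX(t)+c\sup_{[t-\bar\tau,\,t+s]}|f| ,$$

and for $s=T$ the first constant can be taken to be $\frac12e^{\mu T}$. Iterating from $X(0)=0$ yields

$$e^{-\mu t}X(t)\le c\sup_{-\bar\tau\le s\le t_1}e^{-\mu s}|f(s)|\qquad(0\le t\le t_1).$$

The bound on $w$ follows from (2). ∎
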